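# Momentum with a Changing Metric: Tight Bounds for Span Methods at Every Update Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic L-BFGS scales its gradient estimates by a metric matrix that is replaced every $\Upsilon$ iterations. Zhao, Haskell and Tan state a complexity linear in $\kappa\chi$, where $\kappa$ is the condition number of the objective and $\chi$ is the ratio of the uniform spectral bounds on the metrics. They suggest that momentum may reduce this to $\sqrt{\kappa\chi}$. We determine what is possible when the metrics are constrained by these bounds alone. Consider exact-gradient methods that move in the span of metric-scaled gradients. Their optimal dimension-free iteration complexity on smooth strongly convex functions is, up to absolute constants and for $\kappa\chi\ge2$,
$$\Big(\sqrt{\kappa\chi}+\Upsilon\big(\kappa\chi/\Upsilon^2\big)^{1/(1+\nu)}\Big)\log\frac1\epsilon,\qquad \nu=\frac4\pi\arctan\frac1{\sqrt\chi}.$$
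The lower bound uses a quadratic and a sequence of metrics, both fixed in advance. The upper bound uses a fractional momentum filter on each side of the metric. For the values of $\chi$ in the stochastic L-BFGS analysis, momentum saves at most a factor of order $\Upsilon$. The hard metrics are not claimed to arise from the iterates through the L-BFGS rule.

## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$
where $f$ is $\mu$-strongly convex and $L$-smooth, and let $\kappa=L/\mu$. A stochastic L-BFGS method takes steps $-\eta H_rv$, where $v$ estimates the gradient. The *metric matrix* $H_r$ is rebuilt once every $\Upsilon$ iterations. The usual analysis first proves that $\gamma I\preceq H_r\preceq\Gamma I$ and then uses nothing else about $H_r$. We write $\chi=\Gamma/\gamma$, which is denoted $\kappa_{\rm H}$ in [1].

Zhao, Haskell and Tan [1] pass to the coordinates $H_r^{-1/2}x$, in which the method is a first-order method on a function with condition number at most $\kappa\chi$. They arrive at an estimate of $O((n+\kappa\chi)\log(1/\epsilon))$ component gradients. At the end of their Section V, they suggest that the same viewpoint should allow momentum to replace $\kappa\chi$ by $\sqrt{\kappa\chi}$.

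For a single metric this is true. However, the coordinates change every $\Upsilon$ iterations, while acceleration needs about $\sqrt{\kappa\chi}$ iterations to take effect. We determine the cost of these changes for all values of $\kappa$, $\chi$ and $\Upsilon$ with $\kappa\chi\ge 2$.

### A. Related Works

Periodic updates of the metric from subsampled Hessians are due to Byrd *et al.* [2]. Stochastic quasi-Newton metrics were combined with variance reduction in [1], [3], [4]. The momentum techniques proposed for use in [1] are those of [5], [6]. With a *fixed* preconditioner, momentum is analyzed in [7].

With a changing metric, the accelerated rates of Jiang, Sun and Toh [8] and of Ghanbari and Scheinberg [9] require the matrices to be monotone in the semidefinite order, possibly after rescaling. The experiments in [9] show no benefit from momentum with L-BFGS matrices.

The closest lower bound is that of Knyazev and Lashuk [10]. They show that conjugate gradients can be reduced to the speed of steepest descent by a preconditioner chosen anew, in response to the iterates, at every step. After a change of coordinates, their setting is our case $\kappa=\Upsilon=1$. It does not separate the roles of $\kappa$ and $\chi$, and it does not cover a metric that stays fixed for several steps.

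A scaled gradient $H\nabla f(x)$ is, up to a scalar, a gradient with relative error at most $(\chi-1)/(\chi+1)$. Upper bounds for such errors appear in [11], [12], and Vasin and Gasnikov [13] derive lower bounds by potential theory. That model bears on the case $\Upsilon=1$ with the metric applied to the current gradient only. We claim no priority for a lower bound in that special case. Our lower bound requires more, because one symmetric matrix, fixed beforehand, must answer all the products requested during $\Upsilon$ adaptive iterations. Our upper bound does not transfer to the relative error model, because it applies the metric to combinations of exact gradients.

### B. Motivations and Main Contributions

We ask how far the factor $\kappa\chi$ can be lowered using only the spectral bounds. We study *span methods* (Definition 1), whose steps combine products of the current metric with gradients, together with such products from earlier iterations. Define
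$$\nu=\frac4\pi\arctan\frac1{\sqrt\chi}\in(0,1],\qquad T=\sqrt{\kappa\chi}+\Upsilon\Big(\frac{\kappa\chi}{\Upsilon^2}\Big)^{\frac1{1+\nu}}.\tag{2}$$

1) We prove that if $\kappa\chi\ge2$ and the dimension is large, every span method needs $\Omega(T\log(1/\epsilon))$ iterations (Theorem 1). The instance does not depend on the method, so randomization and advance knowledge of the metrics do not help.

2) We give a span method that uses $O(T\log(1/\epsilon))$ iterations with exact gradients, on every smooth strongly convex function and for all metrics within the bounds (Theorem 2). It is not a limited-memory method. For example, when $\chi=3$ the optimal factor is $\sqrt\kappa+\kappa^{3/5}\Upsilon^{-1/5}$.

3) We show that $T=\Theta(\sqrt{\kappa\chi}+\kappa\chi/\Upsilon)$ when $\chi\ge(\ln\kappa)^2$, a condition that the bounds of [1] always meet. If the mini-batch size is at least $\Upsilon$, no span method can then improve on $\kappa\chi\log(1/\epsilon)$ component gradients from the spectral bounds alone (Corollary 2).

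## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and $\ell^2$ norms, $e_j$ for coordinate vectors, $x^*$ for the minimizer of $f$, and $f^*=f(x^*)$. A quadratic form, its bilinear form and its symmetric operator share one symbol. Let
$$\vartheta=\frac{\pi\nu}4,\qquad \delta=\frac{\chi-1}{\chi+1},\qquad\text{so that}\qquad \chi=\cot^2\vartheta,\quad\delta=\cos\frac{\pi\nu}2 .$$
Since $\pi x/4\le\arctan x\le x$ on $[0,1]$ and $(\ln\chi)/\sqrt\chi\le2/e$, we have
$$\chi^{-1/2}\le\nu\le\tfrac4\pi\chi^{-1/2},\qquad\chi^\nu\le e.\tag{3}$$

The symbol $\int$ denotes the mean over the unit circle $|z|=1$, and $\widehat Y(z)=\sum_jY_jz^j$. Given $\rho\in[1/2,1)$, put $w=1-\rho z$ and $\psi=|\arg w|\in[0,\pi/2)$. Powers of $w$ are principal. On the circle, $\operatorname{Re}w\ge1-\rho$ and $2\operatorname{Re}w-|w|^2=1-\rho^2$. Hence
$$1-\rho\le|w|\le2,\qquad\cos\psi\ge\max\Big\{\frac{1-\rho}{|w|},\frac{|w|}2\Big\}.\tag{4}$$
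We also have
$$\int|w|^{-2}=\frac1{1-\rho^2},\qquad\int|w|^{\sigma-1}\le\frac1\sigma\quad(0<\sigma\le1).\tag{5}$$
The second bound follows from $|w(e^{i\theta})|\ge|\theta|/\pi$ for $|\theta|\le\pi$.

### B. Assumptions

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** The matrices $H_r$, $r\ge0$, are symmetric and satisfy $\gamma I\preceq H_r\preceq\Gamma I$ with $\gamma>0$. Iteration $k\ge0$ has access to $H_{\lfloor k/\Upsilon\rfloor}$.

The $\Upsilon$ iterations that share a metric form a *period*.

## III. Algorithms

### A. Span Methods

**Definition 1.** A *span method* starts from $x_0$ and $\mathcal D_0=\{0\}$. In iteration $k$ it does the following.

1. It evaluates $\nabla f$ at finitely many points of $x_0+\mathcal D_k$. Let $\mathcal G_k$ be the span of all gradients evaluated so far.
2. It multiplies finitely many vectors of $\mathcal G_k$ by $H_{\lfloor k/\Upsilon\rfloor}$. Let $\mathcal D_{k+1}$ be the span of all products formed so far.
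3. It selects $x_{k+1}\in x_0+\mathcal D_{k+1}$.

All choices may be random, and may depend on $f$ and on the whole sequence $\{H_r\}$.

*Remark 1.* When $f_1=\dots=f_n$, the variance-reduced steps of [1], [3], [4] have this form. They keep it if one adds heavy-ball or Nesterov momentum, a pull towards the snapshot as in [6], proximal terms centered at iterates and measured in the norm of $H_r^{-1}$, restarts, or exact subspace searches. The definition excludes unscaled gradient steps, new products with expired metrics, and products with vectors outside $\mathcal G_k$. Some such restriction is needed, since a method could otherwise ignore the metrics.

### B. A Method with Two Momentum Filters

Set
$$\ell=\min\{\Upsilon,\lfloor\sqrt{\kappa\chi}\rfloor\},\quad h=\frac{\ell^2}{8\chi L},\quad N=\Big\lceil\Big(\frac{100}{h\mu}\Big)^{\frac1{1+\nu}}\Big\rceil,\quad\rho=1-\frac1N .\tag{6}$$
Here $100/(h\mu)=800\kappa\chi/\ell^2\ge800$, so $\rho\ge1/2$. Define real coefficients $c_j$ by
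$$\Phi(z)=\sum_{j\ge1}c_jz^j=\frac{w^{-\nu/2}-w^{\nu/2}}{2\sin\vartheta}.\tag{7}$$

The subroutine $\mathrm{Frozen}(y)$ takes $\ell$ steps of Nesterov's method [14] in one metric $H$. Let $a_j=j/(2\Gamma L)$, $A_j=\sum_{i=1}^ja_i$ and $u_0=v_0=y$. For $j=1,\dots,\ell$, it computes
$$\bar u_j=\frac{A_{j-1}u_{j-1}+a_jv_{j-1}}{A_j},\quad v_j=v_{j-1}-a_jH\nabla f(\bar u_j),\quad u_j=\frac{A_{j-1}u_{j-1}+a_jv_j}{A_j}.$$
It returns $u_\ell$ and the averaged gradient $g=A_\ell^{-1}\sum_ja_j\nabla f(\bar u_j)$.

**Algorithm 1.** Let $x^0=x_0$. For $s=0,1,\dots$, set $p_0=x^s$, run the following steps for $t=0,\dots,N-1$, and set $x^{s+1}=p_N$.

1. $m_t:=\sum_{0\le i<t}c_{t-i}d_i$.
2. $y_t:=\rho p_t+(1-\rho)p_0-(h/\Gamma)\rho^tm_t$.
3. If fewer than $\ell$ iterations remain in the current period, let them pass.
4. $(p_{t+1},g_t):=\mathrm{Frozen}(y_t)$.
5. $d_t:=H^{(t)}\sum_{0\le j<t}c_{t-j}g_j$, where $H^{(t)}$ is the metric available at this moment.

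Steps 3, 4 and 5 take at most $\ell-1$, $\ell$ and $1$ iterations, respectively. Algorithm 1 is a span method with at most one gradient and one product per iteration. The gradients pass through the filter $\Phi$, then through the metric, and then through $\Phi$ again.

## IV. Lower Bound

### A. Definitions

We build on the chain construction of Nemirovski and Nesterov (see [14]). In our version, the chain is tridiagonal only on a window of length $\Upsilon$, and each new metric moves this window forward.

Fix a horizon $K\ge1$ and a number $q\in(0,1)$. On real $\ell^2(\mathbb Z)$ define
$$(Du)_i=qu_i-u_{i-1},\qquad\zeta_j=\sum_{i\le j}q^{-i}e_i .$$
Then
$$D\zeta_j=-q^{-j}e_{j+1},\qquad\|\zeta_j\|=q^{-j}\|\zeta_0\|.\tag{8}$$
Let $\mathcal X=\operatorname{span}\{\zeta_0,\dots,\zeta_K\}$. With the $\ell^2$ inner product, this is a copy of $\mathbb R^{K+1}$.

**Definition 2.** A *$(\kappa,\chi)$-chain with ratio $q$* consists of positive definite forms $Q$ and $R_r$, $r\ge0$, on $\mathcal X$ such that

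- (a) the condition number of $Q$ is at most $\kappa$;
- (b) $Q\preceq R_r\preceq\chi Q$ for all $r$;
- (c) $R_{\lfloor k/\Upsilon\rfloor}(\zeta_i,\zeta_j)=0$ whenever $0\le i\le k<j\le K$.

### B. Preliminary Lemmas

**Lemma 1.** Given a $(\kappa,\chi)$-chain with ratio $q$, there are a quadratic $f$ on $\mathbb R^{K+1}$, a point $x_0\ne x^*$ and metrics satisfying Assumptions 1 and 2, such that every span method obeys
$$f(x_k)-f^*\ge q^{2k}(f(x_0)-f^*),\qquad0\le k\le K.$$

*Proof.* Scale $Q$ and all $R_r$ by one factor so that $\lambda_{\min}(Q)=\mu$. Take
$$f(x)=\tfrac12\|Q^{1/2}x\|^2,\qquad x_0=Q^{-1/2}\zeta_0,\qquad H_r=\gamma Q^{-1/2}R_rQ^{-1/2}.$$
The assumptions follow from (a) and (b).

Let $\mathcal E_k=\operatorname{span}\{\zeta_0,\dots,\zeta_k\}$, and let $\mathcal Z_k$ be the orthogonal complement of $\{\zeta_k,\dots,\zeta_K\}$ in $\mathcal X$. Both spaces increase with $k$. A vector of $\mathcal Z_k$ is orthogonal to $e_{k+1},\dots,e_K$, so $\mathcal Z_k\subseteq\mathcal E_k$. Property (c) says that $R_{\lfloor k/\Upsilon\rfloor}\mathcal E_k\subseteq\mathcal Z_{k+1}$ for $k<K$.

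We claim that $Q^{1/2}\mathcal D_k\subseteq\mathcal Z_k$. This is trivial for $k=0$. If it holds for some $k<K$, then all points queried up to iteration $k$ lie in $Q^{-1/2}\mathcal E_k$, so $\mathcal G_k\subseteq Q^{1/2}\mathcal E_k$. Therefore
$$Q^{1/2}H_{\lfloor k/\Upsilon\rfloor}\mathcal G_k\subseteq R_{\lfloor k/\Upsilon\rfloor}\mathcal E_k\subseteq\mathcal Z_{k+1},$$
which proves the claim for $k+1$.

It follows that $\langle Q^{1/2}x_k,\zeta_k\rangle=\langle\zeta_0,\zeta_k\rangle=\|\zeta_0\|^2$. Cauchy–Schwarz and (8) give $\|Q^{1/2}x_k\|\ge q^k\|\zeta_0\|$. ∎

**Lemma 2.** If $1\le\kappa\le\kappa'$, a $(\kappa',\chi')$-chain yields a $(\kappa,\chi'\kappa'/\kappa)$-chain with the same ratio.

*Proof.* Obtain $\widetilde Q$ by capping the eigenvalues of $Q$ at $\kappa\lambda_{\min}(Q)$. Then $\widetilde Q\preceq Q\preceq(\kappa'/\kappa)\widetilde Q$. Use $\widetilde Q$ with the same $R_r$. ∎

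The next lemma is the core of the construction. It provides a form with long-range interactions that can be cut on both sides of any coordinate, at the cost of a factor $\chi$. No constant may be lost in this factor, because $\chi$ determines the exponent. The proof is in Appendix A.

**Lemma 3 (Three-way splitting).** Let $\chi\ge1$ and $\rho\in[1/2,1)$, and suppose that $\lambda:=\chi(1-\rho)^{1+\nu}\le1$. There are a number $a\in[51,55]$ and a continuous weight $W(z)=W(\bar z)\ge51$ on the circle with
$$\lambda/4\le|w|^2W\le212,\tag{9}$$
such that the form $G(Y)=\int|\widehat Y|^2W$ on $\ell^2(\mathbb Z)$ has the following property. For each $r$, there is a form $G_r$ with $G\preceq G_r\preceq\chi G$ that is the sum of a form in $(Y_j)_{j<r}$, the term $\chi aY_r^2$, and a form in $(Y_j)_{j>r}$.

We now stretch the isolated coordinate into a path that takes a whole period to cross.

**Lemma 4 (Subdivision).** Under the hypotheses of Lemma 3, there is a $(4000\Upsilon^2/\lambda,\ \chi)$-chain with ratio $q=\rho^{1/\Upsilon}$.

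*Proof.* Split $y\in\ell^2(\mathbb Z)$ into blocks $y^{(r)}=(y_{r\Upsilon+1},\dots,y_{(r+1)\Upsilon})$. Let $\xi=(1,q,\dots,q^{\Upsilon-1})/\sigma$, where $\sigma$ makes $\xi$ a unit vector. Thus $1\le\sigma^2\le\Upsilon$. Put $Y_r=\langle\xi,y^{(r)}\rangle$, and let $y^\perp$ have blocks $y^{(r)}-Y_r\xi$. For $u\in\mathcal X$ and $y=Du$, define
$$Q(u)=G(Y)+a\|y^\perp\|^2,\qquad R_r(u)=G_r(Y)+\chi a\|y^\perp\|^2 .$$
Property (b) is immediate.

As a form in $y$, $R_r$ is the sum of a form in the blocks before $r$, the diagonal form $\chi a\|y^{(r)}\|^2$, and a form in the blocks after $r$. If $r=\lfloor k/\Upsilon\rfloor$, the index $k+1$ lies in block $r$. Hence no index at most $k+1$ is coupled with an index greater than $k+1$. By (8), this is property (c).

It remains to bound the spectrum of $Q$. Let $U_r=u_{r\Upsilon}$. The sum defining $Y_r$ telescopes to $\sigma Y_r=\rho U_{r+1}-U_r$. So $\sigma|\widehat Y|=|w||\widehat U|$, and (9) gives
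$$\frac\lambda{4\Upsilon}\|U\|^2\le G(Y)\le212\|U\|^2 .\tag{10}$$
Since $\|U\|\le\|u\|$ and $\|y^\perp\|\le\|y\|\le2\|u\|$, we get $Q(u)\le432\|u\|^2$.

For the other direction, the recursion $u_{i-1}=qu_i-y_i$ gives $|u_i|\le|U_{r+1}|+\sqrt\Upsilon\|y^{(r)}\|$ for every index $i$ of block $r$. Also $Q(u)\ge51\|y\|^2$, because $W\ge51$ and $a\ge51$. With (10),
$$\|u\|^2\le2\Upsilon\|U\|^2+2\Upsilon^2\|y\|^2\le\Big(\frac8\lambda+\frac2{51}\Big)\Upsilon^2Q(u)\le\frac{9\Upsilon^2}\lambda Q(u).$$
The condition number of $Q$ is therefore at most $3888\Upsilon^2/\lambda$. ∎

### C. Main Result

**Theorem 1.** Let $0<\mu\le L$ and $0<\gamma\le\Gamma$ satisfy $\kappa\chi\ge2$, and let $\Upsilon,K\ge1$ be integers. There are a quadratic $f$ on $\mathbb R^{K+1}$, a point $x_0\ne x^*$ and a fixed sequence $\{H_r\}$ satisfying Assumptions 1 and 2, such that every run of every span method obeys
$$f(x_k)-f^*\ge\exp(-10^5k/T)\,(f(x_0)-f^*),\qquad0\le k\le K.$$

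*Proof.* By Lemma 1, it suffices to find a $(\kappa,\chi)$-chain with $2\ln(1/q)\le10^5/T$. Let $\Lambda=\kappa\chi/(4000\Upsilon^2)$.

*Case $\Lambda\ge4$.* The second term of $T$ is the larger one, so $T\le8000\,\Upsilon\Lambda^{1/(1+\nu)}$. Let $\chi'=\min\{\chi,\Lambda\}$, let $\nu'$ be the exponent that (2) assigns to $\chi'$, and set
$$1-\rho=\Lambda^{-1/(1+\nu')}\le1/2 .$$
Lemma 4 applies to $\chi'$ with $\lambda=\chi'/\Lambda\le1$, and gives a $(\kappa\chi/\chi',\chi')$-chain. Lemma 2 turns it into a $(\kappa,\chi)$-chain.

We have $1/(1-\rho)\ge\Lambda^{1/(1+\nu)}/e$. This is clear if $\chi'=\chi$. If $\chi'=\Lambda$, then (3) gives $\Lambda^{1/(1+\nu')}\ge\Lambda^{1-\nu'}\ge\Lambda/e$. Since $\ln(1/\rho)\le2(1-\rho)$,
$$2\ln\frac1q\le\frac{4(1-\rho)}\Upsilon\le\frac{32000\,e}T<\frac{10^5}T .$$

*Case $\Lambda<4$.* Now $\kappa\chi/\Upsilon^2<16000$, so $T\le128\sqrt{\kappa\chi}$. Take $q=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$ and $Q(u)=R_r(u)=\|Du\|^2$. Since $(1-q)\|u\|\le\|Du\|\le(1+q)\|u\|$, this is a $(\kappa\chi,1)$-chain. Lemma 2 again gives a $(\kappa,\chi)$-chain. Using $\kappa\chi\ge2$,
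$$2\ln\frac1q\le\frac4{\sqrt{\kappa\chi}-1}\le\frac{14}{\sqrt{\kappa\chi}}<\frac{10^5}T .\qquad∎$$

## V. Convergence Analysis of Algorithm 1

### A. Preliminary Lemmas

The first lemma is a standard consequence of estimate sequences [14]. The second shows that the two filters make progress for every sequence of metrics. They are proved in Appendices B and C.

**Lemma 5.** If $(p,g)=\mathrm{Frozen}(y)$, then for all $x\in\mathbb R^d$,
$$f(x)\ge f(p)+\langle g,x-y\rangle+h\|g\|^2 .$$

**Lemma 6 (Filter inequality).** Let $g_0,\dots,g_{N-1}$ be arbitrary vectors, and let $H^{(0)},\dots,H^{(N-1)}$ be arbitrary symmetric matrices with spectra in $[\gamma,\Gamma]$. Define $m_t$ by steps 1 and 5 of Algorithm 1, and put $S=\sum_t\rho^{N-1-t}g_t$. Then
$$\frac1\Gamma\sum_t\langle g_t,m_t\rangle+\sum_t\|g_t\|^2\ge\frac{(1-\rho)^{1-\nu}}8\|S\|^2 .$$

*Remark 2.* Without the first term, Cauchy–Schwarz gives a factor of order $1-\rho=1/N$ on the right. The filters therefore gain a factor of order $N^\nu$. Treating an optimization method as a feedback system follows [16]. The use of a fractional power to hold a phase margin over many scales goes back to Bode [17].

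### B. Main Result

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$f(x^s)-f^*\le2^{-s}(f(x^0)-f^*),$$
and each outer step takes at most $3204\,T$ iterations. The metrics may depend on the history of the run.

*Proof.* Fix $s$ and write $F_t=f(p_t)-f^*$. Apply Lemma 5 at $x=\rho p_t+(1-\rho)x^*$. Convexity and the definition of $y_t$ give
$$F_{t+1}\le\rho F_t+(1-\rho)\langle g_t,p_0-x^*\rangle-\frac h\Gamma\rho^t\langle g_t,m_t\rangle-h\|g_t\|^2 .$$
Multiply by $\rho^{N-1-t}$, sum over $t$, and use $\rho^{N-1-t}\ge\rho^{N-1}$ in the last term. This yields
$$F_N\le\rho^NF_0+\frac{\langle S,p_0-x^*\rangle}N-h\rho^{N-1}\Big(\frac1\Gamma\sum_t\langle g_t,m_t\rangle+\sum_t\|g_t\|^2\Big).$$
We have $\rho^N\le1/e\le\rho^{N-1}$. Applying Lemma 6 and then maximizing over $\|S\|$, we get
$$F_N\le\frac{F_0}e+\frac{\|S\|\,\|p_0-x^*\|}N-\frac{hN^{\nu-1}}{8e}\|S\|^2\le\frac{F_0}e+\frac{2e\|p_0-x^*\|^2}{hN^{1+\nu}} .$$
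Strong convexity gives $\|p_0-x^*\|^2\le2F_0/\mu$, and (6) gives $h\mu N^{1+\nu}\ge100$. Hence $F_N\le(1/e+4e/100)F_0\le F_0/2$.

An outer step takes at most $2\ell N\le1602\,\ell(\kappa\chi/\ell^2)^{1/(1+\nu)}$ iterations. If $\ell=\Upsilon$, this is at most $1602\,T$. Otherwise $\ell\ge\sqrt{\kappa\chi}/2$, and it is at most $1602\,\kappa\chi/\ell\le3204\,T$. ∎

## VI. Complexity Analysis

By *relative accuracy $\epsilon$* we mean $f(x_k)-f^*\le\epsilon(f(x_0)-f^*)$, where $0<\epsilon\le1/2$. Theorems 1 and 2 give the following.

**Corollary 1.** Let $\kappa\chi\ge2$. Under Assumptions 1 and 2, the optimal dimension-free number of iterations in which a span method reaches relative accuracy $\epsilon$ is $\Theta(T\log(1/\epsilon))$, with absolute constants.

*Remark 3.* The overhead relative to a fixed metric is
$$\frac T{\sqrt{\kappa\chi}}=1+\Big(\frac{\sqrt{\kappa\chi}}\Upsilon\Big)^{\frac{1-\nu}{1+\nu}} .$$
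For any fixed $\chi>1$, full acceleration is thus possible if and only if $\Upsilon=\Omega(\sqrt{\kappa\chi})$. For fixed $\chi>1$ and fixed $\Upsilon$, the optimal exponent of $\kappa$ is $1/(1+\nu)$. It lies strictly between $1/2$ and $1$, and it is the same for quadratics as for general functions.

**Corollary 2.** Suppose that $\kappa\chi\ge2$ and $\chi\ge(\ln\kappa)^2$. Then $T=\Theta(\sqrt{\kappa\chi}+\kappa\chi/\Upsilon)$. Moreover, for every $n$ and $\epsilon$ there is an instance of (1), with identical $\mu$-strongly convex and $L$-smooth components and with metrics satisfying Assumption 2, that has the following property. Any span method using at least $b$ component gradients per iteration needs at least
$$10^{-6}\,\frac b\Upsilon\,\kappa\chi\ln\frac1\epsilon\tag{11}$$
component gradients to reach relative accuracy $\epsilon$.

*Proof.* If $\Upsilon^2\ge\kappa\chi$, then $\kappa\chi/\Upsilon\le\sqrt{\kappa\chi}\le T\le2\sqrt{\kappa\chi}$. Otherwise, the second term of $T$ lies between $(\kappa\chi)^{-\nu}\kappa\chi/\Upsilon$ and $\kappa\chi/\Upsilon$, and (3) gives $(\kappa\chi)^\nu\le e^{1+4/\pi}<10$. This proves the first claim and shows that $T\ge\kappa\chi/(10\Upsilon)$. For the second claim, let every $f_i$ be the function of Theorem 1 with $K\ge T\ln(1/\epsilon)$. ∎

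*Remark 4.* The ratio $\chi$ supplied by [1, Lemma 4] is at least $\kappa$, so Corollary 2 applies to it. If $b\ge\Upsilon$, as in the experiments of [1], or if $\Upsilon$ is bounded, then (11) is $\Omega(\kappa\chi\log(1/\epsilon))$. In these regimes, the suggested improvement to $\sqrt{\kappa\chi}$ cannot follow from the spectral bounds for any span method.

Our proofs do not rely on [1, Theorem 1]. The telescoping step in that proof adds distances measured in different metrics without a term for the change of metric, and we make no claim about the validity of that theorem.

*Remark 5.* In the regime of Corollary 2, restarting Nesterov's method is already optimal for exact gradients, and it needs only $O(d)$ extra memory. Indeed, take $y_t=p_t$ and apply Lemma 5 at $x=(1-h\mu)p_t+h\mu x^*$. This gives
$$F_{t+1}\le(1-h\mu)F_t+\tfrac14h\mu^2\|p_t-x^*\|^2\le(1-h\mu/2)F_t .$$
Hence $O((\kappa\chi/\ell)\log(1/\epsilon))$ iterations suffice.

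*Remark 6.* Low rank alone does not avoid the lower bound. Consider a deterministic span method that sees the metrics only through one product per iteration, and run it on the instance of Theorem 1. Let $\Pi_r$ be the orthogonal projection onto the span of the inputs and outputs of its products in period $r$. The matrix $\Pi_rH_r\Pi_r+\gamma(I-\Pi_r)$ obeys Assumption 2 and returns the same products, so the run is unchanged. This matrix differs from a multiple of the identity by rank at most $2\Upsilon$, as does an L-BFGS matrix with memory $\Upsilon$.

## VII. Future Work and an Open Problem

Two extensions remain. First, Algorithm 1 stores $O(N)$ vectors, and a rational approximation of $\Phi$ may reduce this considerably. Second, Theorem 2 uses exact gradients. We have not determined the optimal joint dependence on $n$ for sampled gradients.

The open problem concerns the matrices that L-BFGS actually generates. Their correction pairs come from differences of averaged iterates, and our hard metrics are not built in this way. Theorem 1 therefore does not exclude an accelerated stochastic L-BFGS method with frequent updates. It shows that the analysis of such a span method must use more than the spectral bounds. Does the secant equation supply enough additional information?

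## Appendix A: Proof of Lemma 3

Step 1 uses the idea of Helson and Szegő [15] that a weight close to an analytic function has weakly correlated past and future.

**Step 1: two-way splitting.** For $\alpha\in(0,1]$, let
$$\delta_\alpha=\cos\frac{\pi\alpha}2,\qquad s_\alpha=\sin\frac{\pi\alpha}2,\qquad C_\alpha=\cos((1-\alpha)\psi).$$
Then $C_\alpha\ge s_\alpha\ge\alpha$ and $C_\alpha\ge\cos\psi$. Define
$$W_\alpha=\max\Big\{\frac{|w|^{\alpha-1}}{C_\alpha},\ \frac{(1-\rho)^{1+\alpha}}{s_\alpha^2|w|^2}\Big\},\qquad G^\alpha(Y)=\int|\widehat Y|^2W_\alpha .$$

We claim that $|W_\alpha-w^{\alpha-1}|\le\delta_\alpha W_\alpha$. With $\tau=W_\alpha/|w|^{\alpha-1}$, the claim reads
$$s_\alpha^2\tau^2-2C_\alpha\tau+1\le0 .$$
Since $C_\alpha\ge s_\alpha$, this holds at both ends of the interval $[1/C_\alpha,\ C_\alpha/s_\alpha^2]$, and hence on all of it. By (4), $((1-\rho)/|w|)^{1+\alpha}\le\cos\psi\le C_\alpha$. So $\tau$ lies in this interval, and the claim follows.

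Suppose that the support of $Y'$ lies strictly to the left of the support of $Y''$. Then $\widehat{Y''}\,\overline{\widehat{Y'}}\,w^{\alpha-1}$ has only positive frequencies, so its mean is zero. Therefore
$$|G^\alpha(Y',Y'')|\le\delta_\alpha\int|\widehat{Y'}||\widehat{Y''}|W_\alpha\le\frac{\delta_\alpha}2\big(G^\alpha(Y')+G^\alpha(Y'')\big).\tag{12}$$

**Step 2: the weight.** Let $\beta=\min\{3\nu/2,1\}$, so that $\delta_\beta\le\delta_\nu=\delta$. Put
$$V=W_\nu+W_\beta,\qquad W=V+51,\qquad\bar V=\int V,\qquad J=\int\frac{V^2}{W_\beta}\ge\bar V .$$
Since $s_\nu^2=1-\delta^2\le4/\chi$, we have $|w|^2W\ge\lambda/4$. For $\alpha\in\{\nu,\beta\}$, (3) and (4) give $|w|^2W_\alpha\le\max\{2|w|^\alpha,\lambda\}\le4$. Hence $|w|^2W\le4+4+204$, which proves (9).

For the same two values of $\alpha$, (3) and (5) give $\int W_\alpha\le2/\alpha^2\le2\chi$. Thus $\bar V\le4\chi$.

To bound $J$, note that $C_\beta\le C_\nu+\pi\nu/4\le2C_\nu$, that $s_\beta\le\frac32s_\nu$, and that $2\nu-\beta\in[\nu/2,1]$. Comparing corresponding entries of the two maxima gives
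$$\frac{W_\nu^2}{W_\beta}\le\frac{C_\beta}{C_\nu^2}|w|^{2\nu-\beta-1}+\frac{s_\beta^2}{s_\nu^4}\frac{(1-\rho)^{1+2\nu-\beta}}{|w|^2} .$$
By (5), the mean of the right side is at most $4/\nu^2+9/(4\nu^2)\le25\chi/4$. Consequently
$$J\le2\int\frac{W_\nu^2}{W_\beta}+2\int W_\beta\le17\chi .\tag{13}$$

**Step 3: the bound $G_r\preceq\chi G$.** Write $Y=Y_-+te_r+Y_+$, where $Y_-$ and $Y_+$ are supported to the left and right of $r$. For $\alpha\in\{\nu,\beta\}$, let
$$P_\alpha=G^\alpha(Y_-)+G^\alpha(Y_+),\quad X_\alpha=G^\alpha(Y_-,Y_+),\quad B_\alpha=G^\alpha(e_r,Y_-+Y_+).$$
Then
$$G^\alpha(Y)=P_\alpha+2X_\alpha+2tB_\alpha+t^2\int W_\alpha .\tag{14}$$
Apply (12) to the pairs $(Y_-+t'e_r,\,Y_+)$ and $(Y_-,\,t'e_r+Y_+)$, and average the two resulting lower bounds. This gives
$$0\le2X_\alpha+\delta_\alpha P_\alpha+(1+\delta_\alpha)t'B_\alpha+\delta_\alpha t'^2\int W_\alpha .$$
Choose $t'=2t/(1+\delta_\alpha)$ and subtract from (14):
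$$G^\alpha(Y)\ge(1-\delta_\alpha)P_\alpha+\Big(\frac{1-\delta_\alpha}{1+\delta_\alpha}\Big)^2t^2\int W_\alpha\ge(1-\delta_\alpha)P_\alpha+\frac{t^2}{\chi^2}\int W_\alpha .$$
Hence the form
$$G_r(Y):=\chi\Big[(1-\delta)P_\nu+(1-\delta_\beta)P_\beta+\frac{\bar V}{\chi^2}t^2+51\|Y\|^2\Big]$$
satisfies $G_r\preceq\chi G$. It splits as required, with $a=51+\bar V/\chi^2\in[51,55]$.

**Step 4: the bound $G\preceq G_r$.** The first inequality in (12) and Cauchy–Schwarz give
$$|(G^\nu+G^\beta)(e_r,Y_\pm)|\le\delta\int|\widehat{Y_\pm}|V\le\delta\sqrt{J\,G^\beta(Y_\pm)} .$$
So $2t(B_\nu+B_\beta)\le\delta P_\beta+2\delta Jt^2$. Also $2X_\alpha\le\delta_\alpha P_\alpha$ by (12). Substituting in (14),
$$G(Y)\le(1+\delta)P_\nu+(1+\delta_\beta+\delta)P_\beta+(\bar V+2\delta J)t^2+51\|Y\|^2 .$$

We compare this with $G_r(Y)$. The coefficients of $P_\nu$ agree, since $\chi(1-\delta)=1+\delta$. For $P_\beta$ we need $1+\delta_\beta+\delta\le\chi(1-\delta_\beta)$. If $\beta=1$, this reads $1+\delta\le\chi$, which is true. If $\beta=3\nu/2$, convexity of the tangent gives
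$$\chi(1-\delta_\beta)=\frac{\tan^2(3\vartheta/2)}{\tan^2\vartheta}(1+\delta_\beta)\ge\frac94(1+\delta_\beta)\ge1+\delta_\beta+\delta .$$
Finally, we use $\|Y\|^2\ge t^2$, $\bar V\le J$, $\delta\le1-1/\chi$ and (13) to get
$$G_r(Y)-G(Y)\ge\Big[51(\chi-1)-\Big(1-\frac1\chi\Big)\bar V-2\delta J\Big]t^2\ge(\chi-1)\Big(51-\frac{3J}\chi\Big)t^2\ge0.\qquad∎$$

## Appendix B: Proof of Lemma 5

Write $\|x\|_*^2=\langle x,H^{-1}x\rangle$, so that $\|x\|^2\le\Gamma\|x\|_*^2$. Let $l_j\le f$ be the linearization of $f$ at $\bar u_j$. The function
$$\Psi_j(x)=\tfrac12\|x-y\|_*^2+\sum_{i=1}^ja_il_i(x)$$
is minimized at $v_j$, and $\Psi_j(x)=\Psi_j(v_j)+\frac12\|x-v_j\|_*^2$.

We show by induction that $A_jf(u_j)\le\Psi_j(v_j)$. Both sides vanish for $j=0$. For $j\ge1$, we have $u_j-\bar u_j=(a_j/A_j)(v_j-v_{j-1})$ and $\Gamma La_j^2\le A_j$. Smoothness then gives
$$\begin{aligned}A_jf(u_j)&\le A_jl_j(u_j)+\tfrac12\|v_j-v_{j-1}\|_*^2\\&\le A_{j-1}f(u_{j-1})+a_jl_j(v_j)+\tfrac12\|v_j-v_{j-1}\|_*^2\le\Psi_j(v_j).\end{aligned}$$

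The affine function $l=A_\ell^{-1}\sum_ja_jl_j$ has gradient $g$ and lies below $f$. Moreover, $\Psi_\ell(v_\ell)=A_\ell\,l(y)-\frac12A_\ell^2\langle g,Hg\rangle$. Thus
$$f(x)\ge l(y)+\langle g,x-y\rangle\ge f(u_\ell)+\langle g,x-y\rangle+\tfrac12A_\ell\gamma\|g\|^2 .$$
Since $A_\ell\ge\ell^2/(4\Gamma L)$, the last coefficient is at least $h$. ∎

## Appendix C: Proof of Lemma 6

Extend $g_t$ by zero to all $t\in\mathbb Z$, and define the filtered past and future
$$g_i^-=\sum_{j<i}c_{i-j}g_j,\qquad g_i^+=\sum_{t>i}c_{t-i}g_t,\qquad i\in\mathbb Z .$$
Their transforms on the circle are $\Phi\widehat g$ and $\overline\Phi\widehat g$. For each $i$ outside $\{0,\dots,N-1\}$, one of the two vectors vanishes. Exchanging the order of summation gives
$$\sum_t\langle g_t,m_t\rangle=\sum_{i=0}^{N-1}\langle g_i^+,H^{(i)}g_i^-\rangle .$$

Each metric can be written as $H^{(i)}=\frac\Gamma{1+\delta}(I+E_i)$, where $E_i$ has spectral norm at most $\delta$. Hence, by Parseval's identity,
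$$\begin{aligned}\frac1\Gamma\sum_t\langle g_t,m_t\rangle&\ge\frac1{1+\delta}\sum_{i\in\mathbb Z}\Big[\langle g_i^+,g_i^-\rangle-\frac\delta2\big(\|g_i^+\|^2+\|g_i^-\|^2\big)\Big]\\&=\int\frac{\operatorname{Re}(\Phi^2)-\delta|\Phi|^2}{1+\delta}\|\widehat g\|^2=\int\Big[\frac{(\operatorname{Re}\Phi)^2}\chi-(\operatorname{Im}\Phi)^2\Big]\|\widehat g\|^2 .\end{aligned}\tag{15}$$

Write $w^{-\nu/2}=e^{\tau+\mathrm i\varphi}$, with $\tau=-\frac\nu2\ln|w|$ and $|\varphi|=\nu\psi/2\le\vartheta$. By (7), $\Phi=\sinh(\tau+\mathrm i\varphi)/\sin\vartheta$. Since $\chi=\cot^2\vartheta$,
$$\frac{(\operatorname{Re}\Phi)^2}\chi=\sinh^2\tau\,\frac{\cos^2\varphi}{\cos^2\vartheta}\ge\sinh^2\tau .$$
The function $\sin(\nu x)/\sin x$ is nondecreasing on $(0,\pi/2)$, because $x\cot x$ is decreasing there. Therefore
$$(\operatorname{Im}\Phi)^2=\cosh^2\tau\,\frac{\sin^2(\nu\psi/2)}{\sin^2(\nu\pi/4)}\le\cosh^2\tau\,\frac{\sin^2(\psi/2)}{\sin^2(\pi/4)}=\cosh^2\tau\,(1-\cos\psi).$$
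We combine these bounds with $\cosh^2\tau\ge|w|^{-\nu}/4$ and (4):
$$1+\frac{(\operatorname{Re}\Phi)^2}\chi-(\operatorname{Im}\Phi)^2\ge\cosh^2\tau\cos\psi\ge\frac{1-\rho}{4|w|^{1+\nu}}\ge\frac{(1-\rho)^{1-\nu}}8\cdot\frac{1-\rho^2}{|w|^2}.\tag{16}$$

The last factor is the Poisson kernel at $\rho$. The vector polynomial $\sum_tg_tz^{N-1-t}$ has norm $\|\widehat g(z)\|$ on the circle and takes the value $S$ at $z=\rho$. The Poisson formula and Jensen's inequality give
$$\|S\|^2\le\int\frac{1-\rho^2}{|w|^2}\|\widehat g\|^2 .$$
Adding $\sum_t\|g_t\|^2=\int\|\widehat g\|^2$ to (15) and applying (16) completes the proof. ∎
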